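# Exact data-driven criteria for functional observability without persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The target variables of a network can be reconstructed from its sensors when the network is functionally observable. A recent rank test decides this property from persistently exciting data. Here we remove the excitation hypothesis. We consider noise-free experiments of a common length on a linear time-invariant system with known upper bounds on its order and lag. The candidate models are those within the bounds that explain the data and have no proper subsystem doing so; they include every controllable explanation within the bounds. We give necessary and sufficient conditions for all candidates to be functionally observable, and for none to be. For a single experiment, we determine exactly when one linear observer serves all candidates, construct it, and bound the required data length from below. A sum of exponentials comes within a factor of two of this bound for controllable, functionally observable systems with a cyclic state matrix, unless the target is a static function of the sensors. On a family of networks of known order $n$, $4n-4$ samples suffice, whereas identification needs about $n^2$.

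---

Monitoring a large network seldom requires its whole state. Functional observers estimate only a prescribed linear function of the state, and they can exist when the network is unobservable [1–3]. Their model-based theory, including the choice of observer order, is still developing [4]. When no model is available, their existence has to be decided from recorded trajectories.

Zhang et al. [5] gave such a decision rule. Under persistent excitation, they showed that functional observability is equivalent to a rank equality between Hankel matrices of input, output and target data. They also constructed observers from these data. Bharti and Pal [6] have since treated deadbeat observers and multiple trajectories, assuming that the data span the relevant space of finite trajectories. Neither result says what can be concluded when its richness assumption fails. The informativity framework [7] addresses this question by asking whether all models consistent with the data share a property. It has produced exact tests for observability from full state measurements [8]. For input–output data, Camlibel and Rapisarda [9] characterized when the whole system is identified, and the shortest identifying experiment is known [10]. Estimating a target, however, need not require identification.

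In this paper we determine what finite input–output–target data imply about functional observability, with no condition on the input. Theorem 1 says exactly when the data prove the property and when they disprove it. Theorem 2 characterizes the existence of an observer common to all candidate models. Theorem 3 bounds the length of the shortest experiment that yields one, and shows that persistent excitation can be wasteful by an unbounded factor. All proofs are in Methods.

## Modeling framework

We consider systems
$$
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad z(t)=Fx(t),\qquad t\ge0, \tag{1}
$$
with $m\ge1$ inputs, $p\ge1$ sensors and $r\ge1$ targets. Put $s=p+r$, $v=(y,z)$ and $w=(u,y,z)$. The system is *functionally observable* if $u\equiv0$ and $y\equiv0$ imply $z\equiv0$.

Systems with the same trajectories $w$ are identified. We may therefore discard states that affect neither $y$ nor $z$, and assume that $(A,G)$ is observable, where $G=[C^\intercal,F^\intercal]^\intercal$. The state dimension $n$ is then the *order*, and the observability index $\ell$ of $(A,G)$ is the *lag*. Let $O_k$ be the observability matrix of $(A,G)$ with $k$ block rows. Following [9], the *lag structure* is
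$$
\alpha_k=\operatorname{rank}O_{k+1}-\operatorname{rank}O_k,\qquad k\ge0 .
$$
Its sum is $n$, and it vanishes exactly for $k\ge\ell$. We are given bounds $N\ge n$ and $L\ge\ell$; one may always take $L=N$. A sequence of nonnegative integers *fits* if its sum is at most $N$ and it vanishes for $k\ge L$. Sequences are added and compared termwise.

The data consist of one or more noise-free experiments, each recording $w(0),\dots,w(T-1)$ for the same $T\ge1$. An *explanation* is a system (1) that reproduces every experiment from some initial state. It is *undominated* if no other explanation has a strictly smaller set of trajectories, a notion from exact behavioral modeling [11,12]. It is *admissible* if it is undominated and its lag structure fits.

We assume that the true system is admissible. It is undominated whenever $(A,B)$ is controllable. For $T\ge\ell$, it is enough that $(A,[B,X_0])$ be controllable, where $X_0$ collects the initial states of the experiments (see Methods). The assumption excludes, for example, an isolated node that feeds the target but was at rest in every experiment. No measurement could reveal such a node.

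The data *prove* functional observability if every admissible explanation has it. They *disprove* it if no admissible explanation has it.

## Results

**Data-driven criterion without persistent excitation.** Let $U_{0,k,M}$ be the block Hankel matrix of the recorded input with $k$ block rows and $M$ columns, starting at time $0$, and similarly for $Y$ and $Z$. Matrices from different experiments are placed side by side. The test of [5] is
$$
\operatorname{rank}\begin{bmatrix}U_{0,k,T-k+1}\\ Y_{0,k,T-k+1}\\ Z_{0,1,T-k+1}\end{bmatrix}
=\operatorname{rank}\begin{bmatrix}U_{0,k,T-k+1}\\ Y_{0,k,T-k+1}\end{bmatrix}, \tag{2}
$$
where $k$ is at least the observability index $l(A,C)$. Our criterion uses all depths at once. Define
$$
H_k=\begin{bmatrix}U_{0,k,T-k}\\ Y_{0,k+1,T-k}\\ Z_{0,k+1,T-k}\end{bmatrix},\qquad
H_k^0=\begin{bmatrix}U_{0,k,T-k}\\ Y_{0,k,T-k}\\ Z_{0,k,T-k}\end{bmatrix},
$$
with no columns when $k\ge T$. Set
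$$
h_k=\operatorname{rank}H_k-\operatorname{rank}H_k^0,\qquad n_0=\sum_kh_k,
$$
$$
\kappa=\min\{k:\operatorname{rank}H_k<mk+h_0+\dots+h_k\}.
$$
The $h_k$ are the integers of [9], adapted to systems without feedthrough, and $n_0$ is the least order of an explanation. The integer $\kappa$ lies between $1$ and $T$. It is the first depth at which the data satisfy more equations than a least-order explanation does.

We write equations as real polynomial rows $\rho=(\rho_u,\rho_y,\rho_z)$ in the forward shift $\sigma$, with
$$
\deg\rho=\max\{1+\deg\rho_u,\ \deg\rho_y,\ \deg\rho_z\}.
$$
Let $\mathcal N_k$ be the left kernel of $H_k$. It consists of the rows of degree at most $k$ such that $(\rho(\sigma)w)(t)=0$ for $0\le t<T-k$ in every experiment. Let $\mathcal N_k^0\subseteq\mathcal N_k$ be the left kernel of $H_k^0$. For $k<0$ put $\mathcal N_k=0$.

A *mode* is a pair $(\lambda,\gamma)$ with $\lambda\in\mathbb C$ and $0\ne\gamma\in\mathbb C^{m+s}$, where $\gamma$ is real if $\lambda$ is real. A system *has* this mode if the real and imaginary parts of $\gamma\lambda^t$ are trajectories. The mode is *hidden* if $\gamma=(0,0,g)$. Given a mode, put $\varphi(\rho)=\rho(\lambda)\gamma$ and
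$$
c_k=\dim_{\mathbb R}\varphi(\mathcal N_k)-\dim_{\mathbb R}\varphi(\mathcal N_k^0),\qquad
b_k=\begin{cases}\max\{c_k,1\}&\text{if }k<\kappa\text{ and }\varphi(\mathcal N_k)\ne0,\\ c_k&\text{otherwise.}\end{cases}
$$
Finally, let $\zeta_k$ be the complex dimension of
$$
\mathcal Z_k=\{(\lambda,g)\in\mathbb C\times(\mathbb C^r\setminus\{0\}):\ \rho_z(\lambda)g=0\text{ for all }\rho\in\mathcal N_k\},
$$
with $\zeta_k=0$ if this set is empty. To compute it, stack the $z$-parts of a basis of $\mathcal N_k$ into a polynomial matrix. Then $\zeta_k$ is the largest nullity of this matrix over $\lambda\in\mathbb C$, increased by one if the nullity is constant and positive.

**Theorem 1.** *For any data as above:*

1. *The data prove functional observability if and only if there is no hidden mode for which $h+b$ fits.*
2. *The data disprove functional observability if and only if the sequence $\max\{h_k,\zeta_k\}$ does not fit.*

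*If dominated explanations that fit the bounds are also allowed, both statements hold with $c$ in place of $b$.*

Both conditions reduce to finitely many linear-algebra computations and the roots of univariate polynomials (see Methods).

Suppose that the recorded states and inputs are exciting in the sense that $[X_{0,1,T-L}^\intercal,U_{0,L,T-L}^\intercal]^\intercal$ has full row rank. Then every row of $\mathcal N_L$ is an equation of the true system, $\kappa>L$, and the true system is the only admissible explanation. Theorem 1 then returns its functional observability, as (2) does under persistent excitation. Two examples with $m=p=r=1$ and $N=L=2$ show what happens without excitation.

*Two samples can prove the property.* Let $u=(0,0)$, $y=(0,1)$ and $z=(1,0)$. Then $h=(2,0,\dots)$ and $\mathcal N_1^0=\operatorname{span}\{u,y\}$, while $\sigma y-z\in\mathcal N_1$. Every hidden mode has $c_1\ge1$, so $h+b$ never fits. Functional observability is proved although $B$ is entirely unknown.

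*Data that pass (2) can disprove it.* Let $u=(0,0,1)$, $y=(1,1,1)$ and $z=(0,1,0)$. Equation (2) holds with $k=2$. Here $h=(2,0,\dots)$ and $\mathcal N_1=\operatorname{span}\{u,(\sigma-1)y,(\sigma+1)z-y\}$, so $\zeta_1=1$. The sequence in part 2 has sum at least $3>N$.

**Learning a functional observer from arbitrary data.** A *common observer* is a linear time-invariant system
$$
\xi(t+1)=\hat A\xi(t)+\hat B_uu(t)+\hat B_yy(t),\qquad \hat z(t)=\hat C\xi(t)+\hat Dy(t),
$$
with $\hat A$ Schur stable, such that $z(t)-\hat z(t)\to0$ along every trajectory of every admissible explanation. Define
$$
K=\begin{cases}L&\text{if }\kappa>L,\\ \kappa-1-(N-n_0)&\text{if }\kappa\le L.\end{cases}
$$
We show that every row of $\mathcal N_K$ holds in every admissible explanation. Trusting only equations of low degree is in the spirit of Heij's notion of corroboration [13]. The next theorem shows that nothing is lost by doing so.

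A space of rows of degree at most $k$ satisfies *condition* (R) if:

- the vectors $\rho_z(\lambda)$ span $\mathbb C^{1\times r}$ for every $|\lambda|\ge1$; and
- the coefficients of $\sigma^k$ in the rows $\rho_z$ span $\mathbb R^{1\times r}$.

For a known model, the first requirement is behavioral detectability [14]. The second ensures causality.

**Theorem 2.** *If $\mathcal N_K$ satisfies* (R), *a common observer can be constructed from $\mathcal N_K$. If the recorded sensor signals are linearly independent, its order is*
$$
\sum_{0\le k<K}(h_k-h_K)+h_K-p\ \le\ n_0-p-Kh_K .
$$
*Its poles can be assigned freely if the first part of* (R) *holds for all $\lambda\in\mathbb C$. For a single experiment, condition* (R) *on $\mathcal N_K$ is also necessary for a common observer of any order to exist.*

A functionally observable true system has $n_0\le n=\operatorname{rank}O(A,C)$, where $O(A,C)$ is the observability matrix of the sensors. The order above therefore never exceeds the bound $\operatorname{rank}O(A,C)-p$ obtained in [5] under persistent excitation.

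**Shortest experiments.** Let the true system be functionally observable. Let $k^*$ be the least $k$ such that its equations of degree at most $k$ satisfy (R). Then $k^*\le\ell$, and $k^*\ge1$ unless $z$ is a static linear function of $y$. Put
$$
K^*=\min\{L,\ N-n+k^*\}.
$$

**Theorem 3.** *Consider a single experiment on a functionally observable system with $k^*\ge1$.*

1. *If a common observer exists, then $T\ge n+(m+1)K^*$.*
2. *Let $(A,B)$ be controllable and $J\ge\max\{K^*,\ell-1\}$. For every initial state, almost every input of length $T=n+(m+1)J$ yields a common observer.*
3. *Let $(A,B)$ be controllable, $A$ cyclic and $J\ge K^*$. Fix distinct numbers $\lambda_1,\dots,\lambda_{mJ}$, closed under conjugation and outside the spectrum of $A$. For every initial state, almost every real input of the form $u(t)=\sum_{j=1}^{mJ}a_j\lambda_j^t$ yields a common observer whenever*
$$
T\ge n+mJ+\max\{J,\ell-1\}.
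$$

For controllable systems with $K^*\ge\ell-1$, the shortest length is thus exactly $n+(m+1)K^*$. Part 2 uses the rank-increasing argument of online experiment design [10,15]. In the remaining case, with $A$ cyclic, part 3 exceeds the lower bound by $\ell-1-K^*<n$, so it is within a factor of two. The experimenter need not know $K^*$, because Theorem 2 checks afterwards whether a chosen $J$ was large enough.

By comparison, the input–output design of [5] requires $n+2(m+1)l(A,C)$ samples. The shortest identifying experiment, for models with feedthrough, has $n+m+(m+1)\min\{L,N-n+\ell\}$ samples [10]. In both bounds the number of inputs multiplies an observability index of the whole network. In part 3 the lag enters only additively.

**Target estimation in a chain network.** For $n\ge6$, consider
$$
x_i(t+1)=x_{i+1}(t)+u_i(t)\quad(1\le i\le n),\qquad x_{n+1}=0,
$$
with sensors $y=(x_1,x_4)$, target $z=x_2$ and bounds $N=L=n$. This system is controllable and cyclic, with $m=n$ and $\ell=l(A,C)=n-3$. Its equations of degree at most two are generated by
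$$
\sigma y_1=z+u_1,\qquad \sigma^2z=y_2+\sigma u_2+u_3 .
$$
Hence $k^*=K^*=2$. By Theorem 3, at least $3n+2$ samples are necessary and $4n-4$ suffice. The same data prove functional observability, because the first equation then holds in every admissible explanation.

An input that is persistently exciting of order $l(A,C)$ needs at least $(n+1)(n-3)-1$ samples. For $n=100$, our experiment has 396 samples. The bounds of [10] and [5] are 9,997 and 19,694.

## Discussion

Finite data may prove functional observability, disprove it, or leave it open. Theorem 1 separates these cases exactly. It covers multiple trajectories, an extension proposed in [5]. Theorems 2 and 3 explain why short experiments can succeed. The input has to be rich only up to the depth $K^*$ set by the target and the prior bounds, while the rest of the record establishes the order of the network. The saving is therefore largest when $N$ is close to $n$.

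The results have several limits. The data are exact and the experiments have equal length. Necessity in Theorem 2 is proved for one experiment and for linear time-invariant observers. All necessity statements refer to the stated model classes: if only controllable explanations are allowed, the conditions remain sufficient, but we do not claim that they remain necessary. We do not minimize the observer order, and we have not determined the exact shortest length when $K^*<\ell-1$.

## Methods

**Laws and explanations.** Let $\mathcal P=\mathbb R[\sigma]^{1\times(m+s)}$, and let $\mathcal P_k$ be its rows of degree at most $k$. For a submodule $\mathcal M$, write $\mathcal M_k=\mathcal M\cap\mathcal P_k$. For $\rho\in\mathcal P_k$, let $\operatorname{lead}_k\rho$ be the coefficient of $\sigma^k$ in $\rho_v=(\rho_y,\rho_z)$. When $k=\deg\rho$, we call it the *leading vector* of $\rho$.

A family of rows $\theta_i$ of degrees $d_i$ is *reduced* if its leading vectors are independent. It then has the predictable degree property [16]: the row $\sum f_i\theta_i$ has degree $\max_i(\deg f_i+d_i)$, and its leading vector is a combination, with nonzero coefficients, of the leading vectors of those $\theta_i$ that attain the maximum. A submodule whose nonzero rows all have nonzero leading vectors has a reduced basis. To obtain one, choose rows degree by degree whose leading vectors form bases of the nested spaces $\operatorname{lead}_k\mathcal M_k$.

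A *law* of a system is a row that annihilates all its trajectories. We use the classical correspondence between observable realizations and row-reduced equations [17]. The laws of a system form a module $\mathcal M$ with a reduced basis of $s$ rows. Conversely, every reduced family of $s$ rows generates the laws of a system, whose trajectories are exactly its solutions. Moreover,
$$
\alpha_k=\#\{i:d_i>k\}=s-\dim\operatorname{lead}_k\mathcal M_k,\qquad
\dim\mathcal M_k=\sum_{j\le k}(s-\alpha_j). \tag{3}
$$
We identify a system with its module. It has a given mode exactly when $\varphi(\mathcal M)=0$. Since $(A,G)$ is observable, functional observability is observability of $(A,C)$. By the eigenvector test, this is the absence of hidden modes.

If $\mathcal M\subseteq\mathcal M'$ are systems, then (3) gives $\alpha'\le\alpha$ and $\dim\mathcal M'/\mathcal M=n-n'$. Undominated explanations are the maximal explaining modules. Every explanation is therefore contained in an undominated one, whose lag structure is no larger.

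The data spaces satisfy
$$
\mathcal N_{k-1}\subseteq\mathcal N_k^0\subseteq\mathcal N_k,\qquad \sigma\mathcal N_{k-1}\subseteq\mathcal N_k,\qquad \mathcal N_k=\mathcal P_k\quad(k\ge T).
$$
The kernel of $\operatorname{lead}_k$ on $\mathcal N_k$ is $\mathcal N_k^0$. Hence the nested spaces $V_k=\operatorname{lead}_k\mathcal N_k$ have dimension $s-h_k$. Every explanation satisfies $\mathcal M_k\subseteq\mathcal N_k$, and so $\alpha\ge h$.

Conversely, a reduced family of $s$ rows with $\theta_i\in\mathcal N_{d_i}$ defines an explanation. Indeed, extend each recorded input arbitrarily. At each time $t\ge T$, the equations with $d_i\le t$ prescribe independent linear forms in $v(t)$, so the experiment extends to a solution.

This gives the following **selection rule**. Let $\alpha$ be a nonincreasing integer sequence, eventually zero, with $\alpha_0\le s$. Define $d_1\le\dots\le d_s$ by (3). Suppose that subspaces $\mathcal S_k\subseteq\mathcal N_k$ satisfy $\dim\operatorname{lead}_k\mathcal S_k\ge s-\alpha_k$. Since $s-\alpha_{d_i}\ge i$, we can successively choose $\theta_i\in\mathcal S_{d_i}$ with independent vectors $\operatorname{lead}_{d_i}\theta_i$. They define an explanation with lag structure $\alpha$.

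In particular, there is an explanation $\mathcal B$ with lag structure $h$, as in [9]. It has least order, so it is undominated, and it is admissible. Fix a reduced basis $\rho_1,\dots,\rho_s$ of $\mathcal B$, with degrees $\mu_1\le\dots\le\mu_s$. The leading vectors of the $\rho_i$ with $\mu_i\le k$ span $V_k$. Therefore
$$
\mathcal N_k=\mathcal N_k^0+\mathcal B_k,\qquad
\dim\mathcal N_k-\dim\mathcal B_k=mk+\sum_{j\le k}h_j-\operatorname{rank}H_k. \tag{4}
$$
Thus $\kappa$ is the first $k$ with $\mathcal N_k\ne\mathcal B_k$. For $k<\kappa$ we also have $\mathcal N_k^0=\mathcal N_{k-1}$.

We now justify the two sufficient conditions for being undominated. Suppose that all trajectories of a system $\Sigma'$ are trajectories of the true system $\Sigma$. A zero-state response of $\Sigma'$, delayed by $\ell$ steps, must start from the zero state of $\Sigma$ by observability. So the two systems have the same zero-state responses. The trajectories of $\Sigma'$ are then those of $\Sigma$ that start in some subspace. By shift invariance, this subspace is $A$-invariant and contains the image of $B$. If $\Sigma'$ explains the data and $T\ge\ell$, it also contains the columns of $X_0$. Either controllability condition forces $\Sigma'=\Sigma$.

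**Lemma 1.** *Let $\mathcal M$ be an undominated explanation. If $k<\kappa$ and $\alpha_k=h_k$, then $\mathcal N_k\subseteq\mathcal M$. Consequently, every admissible explanation contains $\mathcal N_K$.*

*Proof.* Put $a=s-h_k$. In a reduced basis of $\mathcal M$, let $\theta_1,\dots,\theta_a$ be the rows of degree at most $k$. They lie in $\mathcal N_k=\mathcal B_k$, so they are polynomial combinations of $\rho_1,\dots,\rho_a$. The leading vectors of both families span $V_k$. Hence $\rho_1,\dots,\rho_a,\theta_{a+1},\dots,\theta_s$ is reduced and defines an explanation containing $\mathcal M$. By maximality it equals $\mathcal M$, which proves the first claim.

Now let $\mathcal M$ be admissible. If $\kappa>L$, apply the first claim with $\alpha_L=h_L=0$. Otherwise we may assume $K\ge0$. There are $N-n_0+1$ indices from $K$ to $\kappa-1$, while $\sum_k(\alpha_k-h_k)\le N-n_0$. So $\alpha_k=h_k$ at one of them, and $\mathcal N_K\subseteq\mathcal N_k\subseteq\mathcal M$. ∎

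**Lemma 2.** *The spaces $\mathcal E_k=(\mathcal N_k+\mathcal B)/\mathcal B$ satisfy $\dim\mathcal E_d>\dim\mathcal E_{d-1}$ for every $d\ge\kappa$.*

*Proof.* This is clear for $d=\kappa$. Suppose that $\mathcal E_{k+1}=\mathcal E_k\ne0$. Then $\mathcal E_k$ is $\sigma$-invariant, so $\mathcal M=\mathcal B+\mathcal N_k$ is a module, and $f\mathcal M\subseteq\mathcal B$ for some polynomial $f\neq0$. Every nonzero row of $\mathcal M$ therefore has a nonzero leading vector. Since $\mathcal M$ has rank $s$, it is a system.

If $k\ge T$, then $\mathcal M$ contains the coordinate row $u_1$, whose leading vector is zero. This is a contradiction.

If $k<T$, extend each experiment to a trajectory $w$ of $\mathcal B$. Every row of $\mathcal B+\mathcal N_k$ annihilates $w$ at time $0$. Since $\mathcal M$ is closed under $\sigma$, its rows annihilate $w$ at all times. Thus $\mathcal M$ is an explanation strictly containing $\mathcal B$, again a contradiction. ∎

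**Explanations with a prescribed mode.** Adding an exponential trajectory by updating a kernel representation is a standard step in exact modeling [18]. That step alone gives a dominated explanation. The next result determines the cost of obtaining an undominated one.

**Proposition 1.** *Fix a mode. Among explanations that have it, $h+c$ is the termwise least lag structure. Among undominated explanations that have it, $h+b$ is the termwise least lag structure. Both are attained.*

*Proof.* The nested spaces $\operatorname{lead}_k(\mathcal N_k\cap\ker\varphi)$ have dimension $s-h_k-c_k$. Equation (3) and the selection rule give the first statement.

For an undominated explanation with the mode, Lemma 1 also gives $\alpha_k\ge h_k+1$ whenever $k<\kappa$ and $\varphi(\mathcal N_k)\ne0$. Hence $\alpha\ge h+b$. It remains to attain this bound.

Let $\pi$ be the monic minimal polynomial of $\lambda$ over $\mathbb R$, and let $e\in\{1,2\}$ be its degree. The image of $\varphi$ has real dimension $e$, so $\sum_kc_k\le e$. Also,
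$$
\varphi(\mathcal N_k)\ne0\quad\Longrightarrow\quad\dim_{\mathbb R}\varphi(\mathcal N_{k+1})=e. \tag{5}
$$
In each of the two cases below we construct an explanation $\mathcal M\subseteq\ker\varphi$ with lag structure $h+b$. We then show that an undominated explanation $\mathcal M'\supseteq\mathcal M$ still lies in $\ker\varphi$. This completes the proof, because the lag structure of $\mathcal M'$ is no larger.

*Case 1: $\sum_kc_k<e$.* We have $\dim_{\mathbb R}\varphi(\mathcal N_{\kappa-1})=\sum_{k<\kappa}c_k<e$. By (5), $\varphi(\mathcal N_{\kappa-2})=0$. If $\varphi(\mathcal N_{\kappa-1})\ne0$, then $c_{\kappa-1}\ge1$. Hence $b=c$, and the first statement supplies $\mathcal M$, of order less than $n_0+e$.

If $\varphi(\mathcal M')\ne0$, this image has real dimension $e$, so $\dim\mathcal M'/\mathcal M\ge e$. The order of $\mathcal M'$ would then be less than $n_0$, which is impossible.

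*Case 2: $\sum_kc_k=e$.* Now $\varphi(\mathcal N_k^0)=\varphi(\mathcal N_{k-1})$ for every $k$. Induction using (4) gives $\varphi(\mathcal N_k)=\varphi(\mathcal B_k)$. Let $\mu$ be the first index at which this space is nonzero. It is then spanned by the values of $\varphi$ on the basis rows of degree $\mu$. There are two possibilities.

(a) *The space $\varphi(\mathcal N_\mu)$ has dimension one.* Choose a basis row $\rho$ of degree $\mu$ with $\varphi(\rho)\ne0$. From each other row $\rho_j$ with $\mu_j\ge\mu$, subtract a multiple $f\rho$ with $\deg f\le\min\{e-1,\mu_j-\mu\}$, chosen so that $\varphi$ vanishes on the result. Put $\tau=\pi\rho$, of degree $\mu+e$.

(b) *It has dimension two.* Choose basis rows $\rho,\rho'$ of degree $\mu$ whose values are independent over $\mathbb R$. From each other row with $\mu_j\ge\mu$, subtract a real combination of $\rho,\rho'$ so that $\varphi$ vanishes on the result. Correct $\sigma\rho$ and $\sigma\rho'$ in the same way, obtaining rows $\tau,\tau'\in\mathcal B\cap\ker\varphi$ of degree $\mu+1$.

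In both cases the corrected basis of $\mathcal B$ is still reduced and has the same degrees. From now on $\rho_j$ denotes its rows other than $\rho$ and $\rho'$. Terms involving $\tau'$ are absent in case (a).

Put $d=\max\{\kappa,\deg\tau\}$. Lemma 2 gives $\dim\pi\mathcal E_{d-1}<\dim\mathcal E_d$. So there is a row
$$
\varepsilon\in\mathcal N_d\setminus(\pi\mathcal N_{d-1}+\mathcal B). \tag{6}
$$
By subtracting a row of $\mathcal B_d$ we arrange that $\varepsilon\in\mathcal N_d^0$. Since $\varphi(\mathcal N_d^0)=\varphi(\mathcal B_{d-1})$, subtracting a row of $\mathcal B_{d-1}$ also gives $\varphi(\varepsilon)=0$. These changes preserve (6). Set
$$
\theta=\sigma^{d-\deg\tau}\tau+\varepsilon .
$$
The rows $\theta,\tau',\rho_j$ have the same leading vectors as $\rho,\rho',\rho_j$. They define an explanation $\mathcal M\subseteq\ker\varphi$. Its lag structure exceeds $h$ by one for $\mu\le k<d$, and by one more at $k=\mu$ in case (b). In case (a), (5) shows that $c_k=1$ for $\mu\le k<\mu+e$. In case (b), $c_\mu=2$. All other $c_k$ vanish, so the excess is exactly $b$.

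Suppose that $\varphi(\mathcal M')\ne0$. Multiplication by $\pi$ on the finite-dimensional space $\mathcal M'/\mathcal M$ is not surjective, because $\varphi$ vanishes on its image. It is therefore not injective. Choose $\eta\in\mathcal M'\setminus\mathcal M$ with
$$
\pi\eta=f\theta+f'\tau'+\sum_jf_j\rho_j . \tag{7}
$$
The coefficients are not all divisible by $\pi$. We may multiply $\eta$ by a polynomial invertible modulo $\pi$, and subtract rows of $\mathcal M$ from it. So we may assume that all coefficients have degree less than $e$, and that the first nonzero one of $f,f'$, if there is one, equals $1$.

Let $k=\deg\eta$. Since $\mathcal M'$ is an explanation, $\eta\in\mathcal N_k$. The leading vector of $\pi\eta$ thus lies in $V_k$. By the predictable degree property, a term of (7) can attain the maximal degree $k+e$ only if the corresponding basis row of $\mathcal B$ has degree at most $k$. No term $f_j\rho_j$ can do so, because its degree is at most $\mu_j+e-1$. The maximum is therefore attained by $f\theta$ or $f'\tau'$, and $\mu\le k$.

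If $f=0$, then $f'=1$ and $k+2=\mu+1$, contradicting $\mu\le k$. Hence $f=1$. If $\theta$ attains the maximum, then $k=d-e$. If $f'\tau'$ does, then $k\le\mu$. Either way $k\le d-1$. Equation (7) now gives $\varepsilon\in\pi\mathcal N_{d-1}+\mathcal B$, contradicting (6). ∎

**Functionally observable explanations.**

**Proposition 2.** *The sequence $\max\{h_k,\zeta_k\}$ is the termwise least lag structure of a functionally observable explanation. It is attained by an undominated one.*

*Proof.* Let $R$ be the matrix of a reduced basis of a functionally observable explanation. Then $R_z(\lambda)$ is injective for all $\lambda$. Split $R$ into the rows $R'$ of degree at most $k$ and the remaining $\alpha_k$ rows $R''$.

The matrix $R_z''(\lambda)$ is injective on $\ker R_z'(\lambda)$, so this kernel has dimension at most $\alpha_k$. The kernel contains the fiber of $\mathcal Z_k$ over $\lambda$. Thus $\zeta_k\le\alpha_k$, unless $R'_z$ has nullity exactly $\alpha_k\ge1$ over $\mathbb R(\sigma)$.

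To exclude that case, take a unimodular matrix $[\Gamma',\Gamma]$ such that $R_z'\Gamma=0$ and $\Gamma$ has $\alpha_k$ columns. Then
$$
R_v\operatorname{diag}(I_p,[\Gamma',\Gamma])=\begin{bmatrix}P_1&0\\ *&P_2\end{bmatrix},
$$
with square diagonal blocks. The block $P_2(\lambda)$ is invertible for all $\lambda$, so its determinant is constant. Hence $\deg\det P_1=\deg\det R_v=\sum_id_i$. But $P_1$ is a left factor of $R_v'$, so $\det P_1$ divides a nonzero maximal minor of $R_v'$. This minor has degree at most $\sum_{d_i\le k}d_i<\sum_id_i$, a contradiction. Together with $\alpha\ge h$, this proves the lower bound.

For attainment, put $\alpha_k=\max\{h_k,\zeta_k\}$. This sequence is nonincreasing, vanishes for $k\ge T$, and is at most $s$ because $\zeta_k\le r+1$. Let $d_i$ be the associated degrees, and let $E$ be the complexification of $\prod_i\mathcal N_{d_i}$. By the selection rule, the families with independent vectors $\operatorname{lead}_{d_i}\theta_i$ form a nonempty Zariski-open subset of $E$. Consider
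$$
\mathcal I=\{(\theta,\lambda,g):\ \theta\in E,\ g\ne0,\ \theta_{i,z}(\lambda)g=0\text{ for all }i\}.
$$
Set $\mathcal Z_{-1}=\mathbb C\times(\mathbb C^r\setminus\{0\})$ and $\alpha_{-1}=s\ge r+1$. Since $\mathcal Z_T$ is empty, the sets $\mathcal Z_k\setminus\mathcal Z_{k+1}$ for $-1\le k<T$ cover $\mathcal Z_{-1}$.

The $k$th of these sets has dimension at most $\alpha_k$. Over each of its points, every row with $d_i>k$ is subject to one nontrivial linear condition. These $\alpha_k$ conditions involve different factors of $E$, so they are independent. Consequently $\dim\mathcal I\le\dim E$.

Every nonempty fiber of the projection $\mathcal I\to E$ has positive dimension, since $g$ can be rescaled. The image therefore lies in a proper algebraic subset of $E$. Real points are Zariski dense in $E$, so some real reduced family avoids the image. It defines a functionally observable explanation with lag structure $\alpha$. Passing to an undominated explanation that contains it creates no modes and does not increase the lag structure. ∎

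*Proof of Theorem 1.* An explanation fails to be functionally observable exactly when it has a hidden mode. A nonnegative sequence below one that fits also fits. Proposition 1 thus gives part 1, and Proposition 2 gives part 2, for both model classes. ∎

**Finite implementation of the criterion.** List the spaces $\mathcal N_0^0\subseteq\mathcal N_0\subseteq\mathcal N_1^0\subseteq\dots\subseteq\mathcal N_T$ in order. Let $S_i(\lambda)$ be the $z$-block of a basis of the $i$th space. For a hidden mode, $b$ and $c$ are determined by the first positions $i\le j$ at which the image of $\varphi$ has real dimension at least one and at least two. For a real mode only $i$ occurs.

Let $\Lambda$ consist of the finitely many points where some $S_i$ falls below its generic rank, together with one further real point. A hidden mode with $\lambda\notin\Lambda$ can be replaced by a real hidden mode at that further point with the same $i$. This does not increase $b$ or $c$. It therefore suffices to examine $\lambda\in\Lambda$.

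For real $\lambda$, position $i$ occurs exactly when $\operatorname{rank}S_i(\lambda)>\operatorname{rank}S_{i-1}(\lambda)$. For nonreal $\lambda$, a vector $g$ with positions $(i,j)$ can be rescaled to lie in the real subspace
$$
\{g:\ S_{i-1}(\lambda)g=0,\ \operatorname{Im}(S_{j-1}(\lambda)g)=0\}.
$$
The pair $(i,j)$ occurs exactly when two conditions hold on this subspace: $S_i(\lambda)g$ is not identically zero, and some $2\times2$ minor of $[\operatorname{Re}(S_j(\lambda)g),\operatorname{Im}(S_j(\lambda)g)]$ is not identically zero. Both are tests on the coefficients of linear or quadratic forms.

**Construction and necessity of the observer.** The *rational span* of a set of rows is its span over $\mathbb R(\sigma)$. The next lemma is the only step in the proof of Theorem 2 that requires a single experiment.

**Lemma 3.** *For a single experiment, some row of $\mathcal N_\kappa^0$ lies outside the rational span of $\mathcal N_{\kappa-1}$.*

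*Proof.* Suppose not. By (4), choose $\varepsilon\in\mathcal N_\kappa^0\setminus\mathcal B$. For some polynomial $f\ne0$, the row $f\varepsilon$ is a polynomial combination of the $\rho_i$ with $\mu_i<\kappa$. As in Lemma 2, $\mathcal B+\mathbb R[\sigma]\varepsilon$ is a system. It strictly contains $\mathcal B$, so it is not an explanation.

Extend the experiment to a trajectory $w$ of $\mathcal B$. The sequence $\varepsilon(\sigma)w$ is then not identically zero, but it vanishes for $0\le t<T-\kappa$. Its shifts, restricted to this interval, contain a triangular basis of $\mathbb R^{T-\kappa}$. Hence there is a polynomial $\tilde f$ such that $\tilde f(\sigma)\varepsilon(\sigma)w$ agrees with the first input on the interval.

Write $f\tilde f\varepsilon=\sum_{\mu_i<\kappa}f_i\rho_i$, and divide with remainder: $f_i=q_if+r_i$. Put $\eta=\tilde f\varepsilon-\sum q_i\rho_i$. Then $f\eta=\sum r_i\rho_i$, so $\deg\eta<\kappa$. The sequence $\eta(\sigma)w$ also agrees with the first input on the interval. Therefore $u_1-\eta\in\mathcal N_\kappa^0$.

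It follows that the coordinate row $u_1$ lies in the rational span of $\mathcal B$. This is impossible, because its nonzero polynomial multiples have zero leading vector. ∎

*Proof of Theorem 2.* Since $K<\kappa$, we have $\mathcal N_K=\mathcal B_K$. Let $R$ consist of the $a$ rows $\rho_i$ with $\mu_i\le K$. Condition (R) says that $R_z(\lambda)$ is injective for $|\lambda|\ge1$, and that the $z$-columns of the leading matrix of $R$ have rank $r$.

*Sufficiency.* Here $K\ge0$ and $a=s-h_K$. Complete the $z$-columns of the leading matrix to an invertible matrix using $a-r$ sensor columns. Call these sensors $y'$ and the others $y''$. Then $R(\sigma)w=0$ is a proper row-reduced system with inputs $(u,y'')$ and outputs $(y',z)$. Its observer-form realization [17] is
$$
\bar x(t+1)=\bar A\bar x+\bar B_1u+\bar B_2y'',\qquad y'=\bar C\bar x+D_1y'',\qquad z=\bar F\bar x+D_2y''.
$$
It is observable from $(y',z)$, and its trajectories are exactly the solutions of $R(\sigma)w=0$. Its dimension is
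$$
\bar n=\sum_{i\le a}\mu_i=\sum_{0\le k<K}(h_k-h_K).
$$
An unobservable eigenvalue $\lambda$ of $(\bar A,\bar C)$ gives a vector $g\ne0$ with $R_z(\lambda)g=0$. So $(\bar A,\bar C)$ is detectable, and it is observable if $R_z(\lambda)$ is injective for all $\lambda$.

A reduced-order Luenberger observer [19], of order $\bar n-\operatorname{rank}\bar C$, now estimates $\bar x$ and hence $z$. Its poles are free in the observable case. By Lemma 1, it works for every admissible explanation.

A dependence among the rows of $\bar C$ would give a dependence among the recorded sensor signals. If there is none, the order is $\bar n-(a-r)=\bar n+h_K-p$. The $h_K$ omitted basis rows have degrees at least $K+1$, so $\bar n\le n_0-(K+1)h_K$. This gives the stated bound.

*Necessity.* Let a common observer have transfer matrix $W$ and characteristic polynomial $\chi$. The polynomial matrix $\Omega=\chi\,[-W,\ I_r]$ satisfies
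$$
\Omega(\sigma)w=\chi(\sigma)(z-\hat z)\longrightarrow0
$$
along every trajectory of every admissible explanation. In particular, $\Omega(\lambda)\gamma=0$ for every mode $(\lambda,\gamma)$ of such an explanation with $\lambda>1$ real.

We claim that, for all but finitely many real $\lambda>1$, these vectors $\gamma$ span a space containing $\ker R(\lambda)$. If $\kappa>L$, then $R$ is a basis of $\mathcal B$, and the claim is immediate.

Let $\kappa\le L$, and take a row $\varepsilon$ from Lemma 3. For all but finitely many $\lambda$, the vector $\varepsilon(\lambda)$ lies outside the row space of $R(\lambda)$. The real vectors $\gamma\in\ker R(\lambda)$ with $\varepsilon(\lambda)\gamma\ne0$ then span that kernel. For each of them, $\varphi(\mathcal N_K)=0$ and $\varphi(\mathcal N_\kappa^0)=\mathbb R$. Hence $b_k\le1$ for $K<k<\kappa$, and $b_k=0$ otherwise. So $h+b$ has sum at most $n_0+\kappa-1-K=N$ and vanishes for $k\ge L$. Proposition 1 supplies an admissible explanation with this mode, proving the claim.

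Thus $\Omega(\lambda)$ vanishes on $\ker R(\lambda)$ for infinitely many $\lambda$. The rows of $\Omega$ therefore lie in the rational span of $R$.

As $w$ ranges over the trajectories of $\mathcal B$, the sequences $\Omega(\sigma)w$ are consequently annihilated by one nonzero polynomial. They form a finite-dimensional shift-invariant space of sequences tending to zero. Hence they are annihilated by a monic Schur-stable polynomial $\beta$. The rows of $\beta\Omega$ lie both in $\mathcal B$ and in the rational span of $R$. Since $R$ is part of a basis of $\mathcal B$, we obtain $\beta\Omega=MR$ for a polynomial matrix $M$.

The $z$-block of this identity is $\beta\chi I_r=MR_z$. So $R_z(\lambda)$ is injective for $|\lambda|\ge1$. Also, $W$ is proper, and strictly proper in $u$. The leading vectors of the rows of $\beta\Omega$ thus have $z$-block $I_r$. By the predictable degree property, they are combinations of the leading vectors of $R$. This proves (R). ∎

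**Bounds on the data length.** We now prove Theorem 3. Let $\mathcal M$ be the true system, with lag structure $\alpha$.

*Part 1.* For $1\le k\le T$, the matrix $H_k^0$ contains the rows of $H_{k-1}$ with their last column deleted. Hence
$$
\operatorname{rank}H_k\ge\operatorname{rank}H_{k-1}-1+h_k .
$$
Sum from $k=\kappa$ to $T$, using $\operatorname{rank}H_T=0$ and $\operatorname{rank}H_{\kappa-1}=m(\kappa-1)+\sum_{k<\kappa}h_k$. This gives
$$
T\ge n_0+(m+1)(\kappa-1). \tag{8}
$$
If $\kappa>L$, Lemma 1 gives $\mathcal B\subseteq\mathcal M$. So $\mathcal M=\mathcal B$ and $n=n_0$, and (8) yields $T\ge n+(m+1)L$.

If $\kappa\le L$, Lemma 1 gives $\mathcal N_K=\mathcal M_K$. Theorem 2 then forces $K\ge k^*$. Since $n_0\le n$, (8) yields
$$
T\ge n_0+(m+1)(N-n_0+k^*)\ge n+(m+1)(N-n+k^*).
$$

*A sufficient condition for parts 2 and 3.* For any $\rho\in\mathcal P_k$, substituting (1) gives an identity
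$$
\rho(\sigma)w=\eta x+\nu(\sigma)u
$$
along all true trajectories, where $\eta$ is a constant row and $\deg\nu<k$. Suppose that every $\rho\in\mathcal N_k$ satisfies
$$
\eta=0\ \text{ if }k\le\max\{J,\ell-1\},\qquad \nu=0\ \text{ if }k\le J. \tag{9}
$$
When $\eta=0$, the row $\rho-(\nu,0,0)$ is a true law with the same $v$-part as $\rho$. So $h_k=\alpha_k$ for $k<\ell$. Both vanish for $k\ge\ell$. Thus $n_0=n$, and we may take $\mathcal B=\mathcal M$.

The second part of (9) gives $\mathcal N_k=\mathcal M_k$ for $k\le J$, so $\kappa>J$. If $\kappa>L$, then $K=L\ge k^*$. Otherwise $K^*\le J<L$, so $J\ge N-n+k^*$, and again $K\ge k^*$. Hence $\mathcal N_K=\mathcal M_K$ satisfies (R), and Theorem 2 applies. It remains to verify (9).

*Part 2.* The extended state $(x(t),u(t),\dots,u(t+J-1))$ has dimension $n+mJ$. It obeys a controllable system with input $u(t+J)$, and its initial value can be chosen nonzero.

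Suppose that its values so far are independent and span a proper subspace. If no next input led outside that subspace, the subspace would contain the image of the input matrix and be invariant under the state matrix. This contradicts controllability. So some input makes the first $n+mJ$ extended states independent. Their determinant is a polynomial in the input, so almost every input does.

For $k\le J$, a row of $\mathcal N_k$ defines a linear form that vanishes on these $n+mJ=T-J$ extended states. Hence $\eta=0$ and $\nu=0$. Since $J\ge\ell-1$, this proves (9).

*Part 3.* The state is
$$
x(t)=A^t\tilde x+\sum_j\lambda_j^t(\lambda_jI-A)^{-1}Ba_j,\qquad
\tilde x=x(0)-\sum_j(\lambda_jI-A)^{-1}Ba_j .
$$
We need two properties of the amplitudes.

- The vector $\tilde x$ is cyclic for $A$. A cyclic matrix has finitely many left eigendirections, and by controllability none annihilates $B$. So this property fails only on finitely many proper affine subspaces.
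- The $mJ$ vectors $(1,\lambda_j,\dots,\lambda_j^{J-1})^\intercal\otimes a_j$ are independent. Their determinant is a nonzero polynomial in the amplitudes: using each coordinate vector $J$ times turns it, up to sign, into a product of Vandermonde determinants.

Conjugate-symmetric amplitudes are Zariski dense among all complex amplitudes. Both properties therefore hold for almost every real input of the stated form.

The vector $(\tilde x,1,\dots,1)$ is then cyclic for $\operatorname{diag}(A,\lambda_1,\dots,\lambda_{mJ})$, so its first $n+mJ$ iterates are independent. Let $k\le\max\{J,\ell-1\}$ and $\rho\in\mathcal N_k$. Then $T-k\ge n+mJ$, and for $0\le t<T-k$,
$$
\eta A^t\tilde x+\sum_j\bigl[\eta(\lambda_jI-A)^{-1}B+\nu(\lambda_j)\bigr]a_j\lambda_j^t=0 .
$$
Hence $\eta=0$ and $\nu(\lambda_j)a_j=0$ for all $j$. If $k\le J$, then $\deg\nu<J$, and the second property gives $\nu=0$. This proves (9). ∎
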